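# The DeMo Convergence Bound: Short Proofs and the Limits of Its Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Momentum Optimization (DeMo) comes with an explicit bound on the average gradient norm, from which its authors derive the rate $O(T^{-1/2})+O(N^{-1/2})$ for $T$ steps and $N$ workers. We show that **this theorem is false as stated**, so it has no proof at full strength. We then give short proofs of the published inequality, with its original constants, in two settings. (i) For unmodified DeMo, it follows in three lines whenever its compression term is at least twice the gradient bound. This covers every nontrivial sparsity level with $N\le 8\pi D^2$ in dimension $D$, and "twice" cannot be lowered. (ii) If workers select coefficients at random, which supplies an independence that the original proof uses implicitly, the inequality holds for every $N$ and every nontrivial sparsity level. The rate then holds too, and the sparsification error improves by a factor of order $D$.

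## 1 Introduction

Exchanging dense gradients is a major cost of data-parallel training. DeMo (Peng et al., 2026) lowers this cost by having each worker send only the largest discrete cosine transform (DCT) coefficients of its local momentum. The parameters then move along the sign of the aggregate.

Theorem 1 of that paper is a convergence bound for this procedure. Its proof combines a descent inequality, a top-$k$ contraction estimate, a momentum recursion, and a bias lemma based on Hoeffding and Chernoff bounds. We know of no other proof. The bias lemma treats the transmitted coefficients as a fair sample, although they were chosen for being large. This invalidates the lemma, and the theorem fails with it.

In this paper, we start from a simple observation. If gradients have $\ell_1$ norm at most $R$, then a sign step of size $\eta$ changes the loss by at most $R\eta$. This fact alone proves the published inequality at any practical scale, with no analysis of momentum or compression. Our contributions are:

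- We prove the published inequality for unmodified DeMo under one explicit condition on its parameters, using only the gradient bound (Theorem 1).
- We prove the inequality and the rate for any number of workers under random selection, using second moments in place of concentration inequalities (Theorem 2).
- We show that some restriction is unavoidable. DeMo can stall on a convex problem for all $N$ and $T$, and the constant in our condition is optimal (Propositions 1–3).

Section 2 states the algorithm and the guarantees, and Section 3 gives the counterexamples. Sections 4–6 cover earlier work, limitations and conclusions. The two theorems are proved in Appendix A.

## 2 Convergence of Decoupled Momentum

**Problem setting.** We minimize $\mathcal L(x)=\mathbb E[\mathcal L(x,\xi)]$ over $x\in\mathbb R^D$, where $\mathcal L^*=\inf\mathcal L>-\infty$. The vector $x$ is a flattened tensor, divided into chunks of shape $s_0\times\dots\times s_{d-1}$ with $M=\prod_j s_j$ entries each. At step $t$, worker $i\in\{1,\dots,N\}$ averages $n$ fresh sample gradients at $x_{t-1}$ to obtain $g_t^i$. A bar denotes an average over workers.

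### 2.1 Algorithm

**Local update.** Let $C$ apply the orthonormal DCT to each chunk, keep the $k$ coefficients of largest magnitude, and transform back. Ties are either all kept or broken by a fixed order. For $\beta\in[0,1)$ and $m_0^i=0$, each worker computes
$$
p_t^i=\beta m_{t-1}^i+g_t^i,\qquad q_t^i=C(p_t^i),\qquad m_t^i=p_t^i-q_t^i .
$$

**Aggregation.** Peng et al. describe two rules, and we treat both. *Plain averaging* sets $v_t=\bar q_t$. *Sparse averaging*, used in their appendix, averages each DCT coefficient over the workers that sent it, and uses zero if none did.

**Parameter update.** With $\operatorname{sgn}(0)=0$,
$$
x_t=x_{t-1}-\eta\operatorname{sgn}(v_t).
$$
As in the original proof, weight decay is zero. Remark 2 treats positive weight decay.

### 2.2 Theoretical Analysis

We use the three assumptions of Peng et al.

**Assumption 1 (Variance).** Samples are i.i.d. and $\mathbb E[\nabla\mathcal L(x,\xi)]=\nabla\mathcal L(x)$. A mini-batch gradient $g$ at any $x$ satisfies $\mathbb E\|g-\nabla\mathcal L(x)\|_2^2\le\sigma^2/n$.

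**Assumption 2 (Smoothness).** For all $x,y$, $\|\nabla\mathcal L(x)-\nabla\mathcal L(y)\|_2\le L\|x-y\|_2$.

**Assumption 3 (Bounded gradient).** For all $x,\xi$, $\|\nabla\mathcal L(x,\xi)\|_1\le R$.

Write
$$
A_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(x_t)\|_1,\qquad
\Delta_T=\frac{\mathbb E[\mathcal L(x_0)-\mathcal L(x_T)]}{T\eta},\qquad
\rho=\sqrt{1-\frac kM},
$$
$$
\Gamma=\frac{\rho\sqrt D}{1-\beta\rho}\left(\beta+2D\sqrt{\frac{2\pi}{N}}\Big(1+\sqrt{\frac Mk}\Big)\right).
$$
The published theorem asserts that Assumptions 1–3 imply
$$
A_T\le\Delta_T+2LD\eta+\frac{\sigma}{\sqrt{Nn}}+R\,\Gamma. \tag{P}
$$

**Theorem 1 (Unmodified DeMo).** *Under Assumptions 1–3, with either aggregation rule,*
$$
A_T\le\Delta_T+2R .
$$
*Hence (P) holds whenever $\Gamma\ge2$. In particular, it holds if $k<M$ and either $N\le8\pi D^3/M$ or $\beta\rho(\sqrt D+2)\ge2$.*

For a single $64\times64$ chunk, the condition on $N$ already permits $4\times10^8$ workers. For $D=3\times10^8$ with the same chunks, it permits $10^{23}$. The experiments of Peng et al. use 64 GPUs.

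Our second result concerns *random selection*. Here, at each step, every worker independently keeps a fresh uniformly random set of $k$ DCT coefficients in each chunk. The rest of the algorithm is unchanged. For $k=M$, this is DeMo itself.

**Theorem 2 (Random selection).** *Under Assumptions 1–3, with random selection and either aggregation rule, for all $N\ge1$ and $1\le k\le M$,*
$$
A_T\le\Delta_T+\frac32LD\eta+2\min(\sigma,R)\sqrt{\frac{D}{Nn}}
+\frac{2R\rho}{1-\beta\rho}\left(\beta\rho+3\sqrt{\frac{DM}{kN}}\right). \tag{1}
$$
*For $k<M$, this implies (P).*

Since $\Delta_T\le(\mathcal L(x_0)-\mathcal L^*)/(T\eta)$, taking $\eta=\Theta(T^{-1/2})$ and $\beta=O(T^{-1/2})$ in (1) gives $A_T=O(T^{-1/2})+O(N^{-1/2})$.

## 3 Counterexamples

### 3.1 Setup

All examples use unmodified DeMo with $x_0=0$ and $n=1$. Let $\phi(y)=\log(1+e^y)$. This function is positive and convex, and it satisfies $0<\phi'<1$, $\phi''\le\frac14$ and $\phi'(y)+\phi'(-y)=1$. Therefore any bounded random variable $Y$ that is symmetric about zero satisfies
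$$
\mathbb E\phi'(Y)=\tfrac12,\qquad \mathbb E\phi(Y)\ge\phi(0). \tag{2}
$$

### 3.2 Failure of the Rate

**Proposition 1.** *For every chunk shape and every $1\le k<M$, there is a convex problem satisfying Assumptions 1–3 on which $A_T=\frac12$ and $\Delta_T\le0$. This holds for all $N$, $T$, $\eta$ and $\beta\le\frac14$, under either aggregation rule.*

With $\eta=\beta=T^{-1/2}$, the last three terms of (P) tend to zero as $N,T\to\infty$. Thus both (P) and the claimed rate fail.

*Proof.* Let $a$ equal $1/M$ on the first chunk and zero elsewhere. Then $\|a\|_1=1$, and the only nonzero DCT coefficient of $a$ is the constant one, which equals $M^{-1/2}$.

Choose $z\perp a$, supported on the same chunk, with $\|z\|_2\le1$ and at least $k$ DCT coefficients of magnitude at least $M^{-1/2}$. For example, take $M^{-1/2}$ times the sum of $k$ nonconstant basis vectors. For a uniform sign $\xi$, put
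$$
\mathcal L(x,\xi)=\phi(\langle a,x\rangle)+2\xi\langle z,x\rangle .
$$
Then $\mathcal L(x)=\phi(\langle a,x\rangle)$, and the assumptions hold with $L=1/(4M)$, $\sigma=2$ and $R=1+2\|z\|_1$.

Each coefficient of $p_t^i$ is the $\beta$-discounted sum of the corresponding gradient coefficients since it was last sent. In units of $M^{-1/2}$, the constant coefficient therefore has magnitude strictly below $1/(1-\beta)\le\frac43$. At least $k$ others have magnitude at least $2\big(1-\frac{\beta}{1-\beta}\big)\ge\frac43$. So the constant coefficient is never sent and never affects the selection.

By induction, all messages depend only on the sampled signs. Reversing all these signs preserves the selected indices and negates every message, and hence every $x_t$. Thus $\langle a,x_t\rangle$ is symmetric, and (2) gives both claims. ∎

**The faulty step.** The lemma "Bias Bound for Sparse Top-$k$ Averaging" of Peng et al. asserts that sparse and full averages differ by $O(N^{-1/2})$. It fails even under its own hypothesis of bounded i.i.d. coordinates. Take $M=2$, $k=1$ and coordinates uniform on $[0,1]$. A transmitted value is then the larger of two uniform variables. The sparse average tends to $\frac23$, while the full average tends to $\frac12$.

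### 3.3 Sharpness of the Conditions

**Proposition 2.** *The condition $\Gamma\ge2$ in Theorem 1 cannot be replaced by $\Gamma\ge\gamma$ for any $\gamma<2$.*

*Proof.* We may assume $\gamma>0$. Use sparse averaging with $D=M=2$ and $k=T=1$, so that the DCT basis is $(1,\pm1)/\sqrt2$. Choose $\beta\in(0,1)$ with $\beta/(1-\beta/\sqrt2)=\gamma$. Then $\Gamma$ decreases to $\gamma$ as $N\to\infty$.

Fix $0<\delta<\frac14$ and let $\mathcal L(x,\xi)=\sin\langle\xi,x\rangle$. Here $\xi=(1-3\delta,\delta)$ with probability $1-\delta$, and $\xi=(-\frac12,\frac12)$ otherwise. The assumptions hold with $L=\sigma=R=1$.

At $x_0=0$, the two samples compress to $(\frac12-\delta)(1,1)$ and $(-\frac12,\frac12)$, which use different coefficients. Both samples occur with probability tending to one as $N\to\infty$. In that event $v_1=(-\delta,1-\delta)$ and $x_1=\eta(1,-1)$.

Put $\mu=\mathbb E\xi=\nabla\mathcal L(0)$. As $N\to\infty$ and $\eta\to0$,
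$$
A_1-\Delta_1\longrightarrow\|\mu\|_1+\mu_1-\mu_2\ge2\mu_1 .
$$
Inequality (P) would bound this limit by $\gamma$. But $2\mu_1\to2$ as $\delta\to0$. ∎

**Remark 1 (Practical chunk shapes).** For every shape with $k\le M/2^d$, and under either rule, (P) fails on some problem as soon as $\Gamma\le\frac1{12}$ and $\eta\le M/(10D)$.

To see this, take $z=e-a$ in Proposition 1, where $e$ is the unit vector at the first corner of the chunk. Along an axis of length $s$, the DCT coefficients of the first unit vector are $s^{-1/2}$ at frequency zero and $\sqrt{2/s}\cos\frac{\pi j}{2s}\ge s^{-1/2}$ at frequencies $1\le j\le s/2$. So more than $M/2^d$ coefficients of $e$ are at least $M^{-1/2}$. Subtracting $a$ removes only the constant one. Hence $z$ is admissible, and we may take $R=5$.

Since $\rho\sqrt D\ge1$ and $D\ge2$, we have $\beta\le\Gamma<\frac14$ and $\sigma/\sqrt N\le\Gamma/10$. The right side of (P) is then at most $0.05+5.1\,\Gamma<\frac12=A_T$.

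**Proposition 3.** *For $k=M$ and $D\ge9$, (P) can fail, and the noise term of (1) is optimal up to a factor of four.*

*Proof.* Take $N=1$ and $\mathcal L(x,\xi)=\sum_{j=1}^D\big(\phi(x^{(j)})+\xi x^{(j)}\big)$, where $x^{(j)}$ are the coordinates of $x$ and $\xi$ is a uniform sign. The assumptions hold with $L=\frac14$, $\sigma=\sqrt D$ and $R=2D$.

The residuals vanish and $\operatorname{sgn}(v_t)=\xi_t(1,\dots,1)$, so $x_t$ is symmetric. By (2), for every $\eta$ we have $\Delta_T\le0$ and $A_T=D/2=\sigma\sqrt D/2$. This is one quarter of the noise term of (1). Inequality (P) would give $D/2\le\eta D/2+\sqrt D$, which is false for $\eta<\frac13$. ∎

## 4 Related Works

The analysis of **sign methods** through the error of a gradient estimator goes back to Bernstein et al. (2018). Lemma 1 below is the standard form of that argument, also used by Jiang et al. (2025) and Peng et al. (2026). Jiang et al. obtain a rate of the form $O(T^{-1/2})+O(N^{-1/2})$ for majority vote with unbiased one-bit messages. Theorem 2 applies the same principle to the DeMo recursion.

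For **biased compression**, Karimireddy et al. (2019) give examples in which a large component conceals the descent direction from the sign operator. Propositions 1 and 3 adapt that idea. Beznosikov et al. (2020) show that distributed top-$k$ can diverge without error feedback, and Smirnova and Kravatskiy (2026) give counterexamples for sign-compressed Muon. Our geometric bound on the buffer is the usual error-feedback estimate (Stich et al., 2018; Karimireddy et al., 2019), which Peng et al. also use. We are not aware of an earlier counterexample to (P).

**Randomized sparsification** is a standard tool in distributed mean estimation. Jhunjhunwala et al. (2021) study random-$k$ estimators normalized by the number of senders, and Lemma 2 is an elementary bound of this type. From et al. (2025) test random selection within DeMo empirically. The reflection argument in Remark 3 comes from Vargaftik et al. (2021, 2022).

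## 5 Discussions and Limitations

Theorem 1 has a short proof because (P) is weak. When $\Gamma\ge2$, the right side of (P) is at least $R$, and the inequality would hold for sign *ascent* as well. Theorem 2 does give a meaningful rate, but for $k<M$ it changes how coefficients are selected.

We do not classify every parameter choice with $\Gamma<2$, and our counterexamples use batch size one. Proposition 1 concerns small $\beta$, which is the regime of the published rate. It does not settle how DeMo behaves for $\beta$ near one, as used in practice, and it does not contradict the reported experiments.

## 6 Conclusion

The published DeMo bound is false in general. For $\Gamma\ge2$ it follows directly from the gradient bound, and no smaller threshold suffices. With random selection and $k<M$, a second-moment argument proves both the bound and its rate for any number of workers.

## A Convergence Analysis

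### A.1 Preliminaries

Averaging Assumption 3 gives $\|\nabla\mathcal L(x)\|_1\le R$ and $\|g_t^i\|_2\le\|g_t^i\|_1\le R$. We use $\mathbb E\|Y\|_1\le(D\,\mathbb E\|Y\|_2^2)^{1/2}$ for random vectors $Y\in\mathbb R^D$. If $1\le k<M$, then
$$
D\ge2,\qquad \frac1D\le\frac1M\le\rho^2\le1-\frac1D . \tag{3}
$$

### A.2 Proof of Theorem 1

Since $\|\nabla\mathcal L\|_1\le R$ everywhere, $A_T\le R$ and $\mathcal L$ is $R$-Lipschitz in the $\ell_\infty$ norm. Each step moves each coordinate by at most $\eta$, so $\|x_T-x_0\|_\infty\le T\eta$ and $\Delta_T\ge-R$. Hence
$$
A_T\le R\le\Delta_T+2R .
$$

The two sufficient conditions follow by keeping one term of $\Gamma$ at a time. For $k<M$, using (3),
$$
\Gamma\ge4\sqrt{\frac{2\pi D^3}{MN}}\qquad\text{and}\qquad\Gamma\ge\frac{\beta\rho\sqrt D}{1-\beta\rho}. \qquad ∎
$$

**Remark 2 (Weight decay).** Suppose $x_t=x_{t-1}-\eta(\operatorname{sgn}(v_t)+\lambda x_{t-1})$ with $0\le\eta\lambda\le1$, and put $w=\max(1,\lambda\|x_0\|_\infty)$. By induction, $\lambda\|x_t\|_\infty\le(1-\eta\lambda)w+\eta\lambda\le w$. Each step therefore has $\ell_\infty$ norm at most $\eta(1+w)$, and the same proof gives (P) whenever $\Gamma\ge2+w$.

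### A.3 Proof of Theorem 2

We use two elementary lemmas, proved in Section A.4. Put
$$
B=\frac{R}{1-\beta\rho},\qquad \varepsilon=\rho B\sqrt{\frac{DM}{kN}},
$$
so that $R+\beta\rho B=B$. Random selection has the following property with $\theta=k/M$.

> **(U)** Given the past and the gradients of step $t$, the messages $q_t^i$ are independent, and $q_t^i$ is an orthogonal projection of $p_t^i$ with mean $\theta p_t^i$. Here $\theta\in[k/M,1]$ is a constant.

A projection satisfies $\|q\|_2^2=\langle q,p\rangle$. So, under this conditioning,
$$
\mathbb E\|p-q\|_2^2=(1-\theta)\|p\|_2^2,\qquad
\mathbb E\|q/\theta-p\|_2^2=\frac{1-\theta}{\theta}\|p\|_2^2 . \tag{4}
$$

**Bounding the compression error.** Since $1-\theta\le\rho^2$, the first identity, Minkowski's inequality and induction give
$$
(\mathbb E\|p_t^i\|_2^2)^{1/2}\le\beta\rho B+R=B.
$$
Let $e_t=\bar q_t/\theta-\bar p_t$. The second identity and conditional independence give $\mathbb E\|e_t\|_2^2\le\frac{1-\theta}{\theta N}B^2$, so $\mathbb E\|e_t\|_1\le\varepsilon$.

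For sparse averaging, apply Lemma 2 conditionally to each DCT coefficient and sum. By orthonormality, $\mathbb E\|v_t-\bar p_t\|_2^2\le\frac{4(1-\theta)}{\theta N}B^2$. Set $c=1/\theta$ for plain averaging and $c=1$ for sparse averaging. In both cases,
$$
\mathbb E\|cv_t-\bar p_t\|_1\le2\varepsilon . \tag{5}
$$

**Bounding the residual.** We claim that $\mathbb E\|\bar m_t\|_1\le\rho^2B+\varepsilon$. This holds at $t=0$. Since $\bar m_t=(1-\theta)(\bar g_t+\beta\bar m_{t-1})-\theta e_t$, induction gives
$$
\mathbb E\|\bar m_t\|_1\le(1-\theta)(R+\beta\rho^2B+\beta\varepsilon)+\theta\varepsilon\le\rho^2B+\varepsilon . \tag{6}
$$

**Combining the bounds.** A single sample gradient has variance at most $R^2$. By independence and Assumption 1, $\bar g_t$ has conditional variance at most $\min(\sigma,R)^2/(Nn)$. Using $\bar p_t=\bar g_t+\beta\bar m_{t-1}$ with (5) and (6), we obtain
$$
\mathbb E\|cv_t-\nabla\mathcal L(x_{t-1})\|_1\le\min(\sigma,R)\sqrt{\frac D{Nn}}+\beta\rho^2B+3\varepsilon .
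$$
Lemma 1 now gives (1).

**Recovering the published constants.** Let $k<M$. Since $2\sqrt{2\pi}>5$,
$$
R\Gamma\ \ge\ \beta\rho B\sqrt D+5\rho DB\sqrt{\frac DN}+5D\varepsilon
\ \ge\ 2\beta\rho^2B+2R\sqrt{\frac DN}+6\varepsilon .
$$
The second inequality holds term by term, because $B\ge R$ and (3) gives $4\rho^2\le4(1-1/D)\le D$, $\rho D\ge1$ and $D\ge2$. So the last two terms of (1) sum to at most $R\Gamma$, and (P) follows. ∎

**Remark 3 (Keeping top-$k$).** With plain averaging, the proof uses only (U). Theorem 2 therefore also holds with plain averaging and top-$k$ selection, if each worker replaces the DCT by its own fresh Haar-distributed orthogonal $M\times M$ matrix $U$.

To check (U), fix a chunk $p\neq0$ and let $O$ be the orthogonal map that fixes $p$ and negates $p^\perp$. Since $UO$ has the same law as $U$, the mean of $U^\top\operatorname{Top}_k(Up)$ is fixed by $O$. It therefore equals $\theta p$ for some $\theta$. Taking the inner product with $p$ gives $\theta=\mathbb E\|\operatorname{Top}_k(u)\|_2^2\in[k/M,1]$, where $u$ is uniform on the unit sphere. This value does not depend on $p$.

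### A.4 Auxiliary Lemmas

**Lemma 1 (Sign descent).** *Under Assumption 2, for every $c\ge0$,*
$$
A_T\le\Delta_T+\frac32LD\eta+\frac2T\sum_{t=1}^T\mathbb E\|cv_t-\nabla\mathcal L(x_{t-1})\|_1 .
$$

*Proof.* For real $a$ and $v$, we have $|a|-a\operatorname{sgn}(v)\le2|a-cv|$. Indeed, the left side vanishes if $av>0$, and otherwise $|a-cv|\ge|a|$. Smoothness and $\|x_t-x_{t-1}\|_2\le\eta\sqrt D$ then give
$$
\|\nabla\mathcal L(x_{t-1})\|_1\le\frac{\mathcal L(x_{t-1})-\mathcal L(x_t)}{\eta}+\frac{LD\eta}2+2\|cv_t-\nabla\mathcal L(x_{t-1})\|_1 .
$$
They also give $\|\nabla\mathcal L(x_t)\|_1\le\|\nabla\mathcal L(x_{t-1})\|_1+LD\eta$. Combine the two inequalities, average over $t$, and take expectations. ∎

**Lemma 2 (Mean of a random subset).** *Fix real numbers $y_1,\dots,y_N$ and put $S=\frac1N\sum_iy_i^2$. Keep each number independently with probability $\theta\in(0,1]$. Let $\hat y$ be the mean of those kept, or zero if none is kept. Then*
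$$
\mathbb E(\hat y-\bar y)^2\le\frac{4(1-\theta)}{\theta N}\,S .
$$

*Proof.* Condition on the number $K$ kept. The mean squared error is at most $S$ if $K=0$, and it is zero if $K=N$. Otherwise, the variance formula for sampling without replacement (Cochran, 1977, Chapter 2) gives the value
$$
\frac{N-K}{K(N-1)}\,(S-\bar y^2).
$$
In all three cases it is at most $\frac{4S}N\cdot\frac{N-K}{K+1}$. Finally,
$$
\mathbb E\,\frac{N-K}{K+1}=\sum_{j=0}^{N-1}\binom N{j+1}\theta^j(1-\theta)^{N-j}\le\frac{1-\theta}\theta . \qquad ∎
$$
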